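\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nocompress]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\etal}{\emph{et al.}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bw}{\overline{\mathbf{w}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pmin}{\varphi_{\min}}
\newcommand{\pmax}{\varphi_{\max}}

\begin{document}

\title{A Short Convergence Proof for Committee-Based Federated Learning via a Single-Client Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Committee Mechanism based Federated Learning (CMFL), introduced by Che, Li, Chen, He and Zheng, lets a committee of clients decide which updates enter the global model. Its convergence theorem bounds the error by an $\mathcal{O}(1/T)$ term plus a selection bias. In this paper, we derive that theorem, with its original constants, from one inequality about one gradient step of one client. The inequality is applied with two step sizes, and an induction finishes the proof. At communication times the argument gives more: the dependence on the number of local steps is linear instead of quadratic, and three terms of the original bound disappear. Like the original proof, ours needs the gradients to be unbiased given the selected set. A small example shows that this condition cannot be dropped.
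\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} Learning (FL) trains a shared model on data that stay with their owners \cite{mcmahan}. Clients run several steps of Stochastic Gradient Descent (SGD), and a server averages the results. Since neither the clients nor the server need be trustworthy, Che \etal~\cite{che} proposed CMFL, in which an elected committee chooses the updates to be averaged. Their Theorem~1 quantifies how this biased choice affects convergence.

The proof in \cite{che} follows the usual plan for local SGD. It tracks a virtual average of the local models, splits its update into mean and noise, moves between the local models and their average by smoothness, and bounds the mean-square drift between them. It then compares the losses with the local optima and with an optimal committee. This takes three lemmas and several pages.

In this paper, we follow one randomly chosen client through a round. That client runs plain SGD on a fixed function, and by Jensen's inequality the average is at least as close to the optimum in mean square. A tangent plane at the start of the round connects the client's loss to the selection rule. The contributions are as follows:
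\begin{itemize}
\item We prove Theorem~1 of \cite{che} from a single one-step inequality. For the models that the algorithm actually forms, we need no virtual sequence, mean-square drift lemma, variance decomposition or upper limit on the step size. Smoothness enters only to turn the final distance into a loss. One more paragraph covers the virtual models.
\item We obtain a sharper bound at communication times with no extra work.
\item We state the probabilistic conventions used in the proof in \cite{che}, and show that the bound can fail when selection is allowed to bias the mini-batch noise.
\end{itemize}

Section~\ref{sec:related} reviews earlier proofs and credits the ideas we use. Section~\ref{sec:background} describes the training process, Section~\ref{sec:analysis} states the result, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proof} contains the whole proof and Appendix~\ref{app:example} the example.

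\section{Related Work}\label{sec:related}

Stich \cite{stich} analyzed local SGD through a virtual average and a drift lemma, and Li \etal~\cite{li} carried this method over to Non-IID data. Cho \etal~\cite{cho} extended it to biased client selection. Their Theorem~3.1 is the closest earlier result: the theorem of \cite{che} has the same form and a parallel proof, with an added term for the committee. More compact treatments of federated averaging are given by Karimireddy \etal~\cite{scaffold}, who use a perturbed strong convexity inequality, and by Wang \etal~\cite{guide}. These do not address biased selection, and they still pair a smoothness-based progress lemma with a mean-square drift lemma under a step-size restriction. We know of no earlier proof of the bounds of \cite{che,cho} that avoids this pair of lemmas.

The ingredients of our argument are classical. McDonald \etal~\cite{mcdonald} analyzed distributed perceptrons worker by worker and combined the estimates by convexity. Woodworth \etal~\cite{woodworth} compared local SGD with single-machine SGD for identical objectives. Stich \cite{stich} remarks that convexity alone yields no speedup in the number of clients, but the bound of \cite{che} claims none. Nedi\'c and Bertsekas \cite{nedic} referred all losses in a cycle of the incremental subgradient method to the start of the cycle, at a cost controlled by the gradient bound; our tangent-plane step is their device. The telescoping sum for steps of order $1/(\mu t)$ is that of Hazan \etal~\cite{hazan}. Rakhlin \etal~\cite[Lemmas 1 and 2]{rakhlin} proved the $\mathcal{O}(1/T)$ rate of SGD from an a priori distance bound and an induction, and we follow that outline. What we add is the combination of these ideas into one inequality that handles local steps and biased selection together. No result of these papers is assumed below.

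Finally, Karimireddy \etal~\cite{history} showed that median-like aggregation rules can fail under skewed noise even without attackers. Our example adapts their observation to committee scores.

\section{Background}\label{sec:background}

\subsection{Problem Formulation}

There are $K$ clients. Client $k$ holds $n_k$ samples and has the average loss $F_k:\mathbb{R}^d\to\mathbb{R}$. For a nonempty set $S$ of clients, put
\[
p_{k,S}=\frac{n_k}{\sum_{l\in S}n_l},\qquad F_S=\sum_{k\in S}p_{k,S}F_k .
\]
When $S$ contains all clients we write $p_k$ and $F$. The minimizer of $F$ is $\w^*$, and $F^*$ and $F_k^*$ are the minimum values of $F$ and $F_k$.

\subsection{Training Process}

In each round of CMFL, $C$ committee clients score the training clients by how close their gradients are to the committee's own. The $m$ highest scores (Strategy~I) or the $m$ lowest scores (Strategy~II) determine the \emph{aggregation set}. The analysis sees this mechanism only through that set.

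We use the process for which the theorem is proved in \cite[Appendix A]{che}. Iterations are numbered $1,2,\dots$. Rounds begin at fixed \emph{communication times}; the first is $1$, and consecutive ones are at most $\tau$ apart. The initial model $\bw^1$ is given. The aggregation set $S^s$ at iteration $s$ is constant during a round. In the round beginning at $t$, each $k\in S^t$ resets its local model to $\w_k^t=\bw^t$, and at each iteration $s$ of the round
\begin{equation}\label{eq:process}
\w_k^{s+1}=\w_k^s-\eta_s g_k^s,\qquad
\bw^{s+1}=\bw^s-\eta_s\sum_{k\in S^t}p_{k,S^t}\,g_k^s ,
\end{equation}
where $g_k^s$ is a mini-batch gradient of $F_k$ at $\w_k^s$. Thus $\bw^{s+1}$ is the weighted average of the updated local models. It is the global model at communication times and is only virtual in between. (The main text of \cite{che} describes an update that uses only the last local gradient and leaves the local rates free. The bound does not hold in that generality; see Appendix~\ref{app:example}.)

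\section{Theoretical Analysis}\label{sec:analysis}

\subsection{Assumptions}

\begin{assumption}[Smoothness]\label{A1}
$F_k(\mathbf v)\le F_k(\w)+\langle\nabla F_k(\w),\mathbf v-\w\rangle+\frac L2\|\mathbf v-\w\|^2$ for all $k,\mathbf v,\w$.
\end{assumption}

\begin{assumption}[Strong Convexity]\label{A2}
$F_k(\mathbf v)\ge F_k(\w)+\langle\nabla F_k(\w),\mathbf v-\w\rangle+\frac \mu2\|\mathbf v-\w\|^2$ for all $k,\mathbf v,\w$, where $\mu>0$.
\end{assumption}

\begin{assumption}[Unbiasedness and Bounded Variance]\label{A3}
For all $s$ and $k\in S^s$, given $S^s$ and the earlier iterations, $g_k^s$ has mean $\nabla F_k(\w_k^s)$ and variance at most $\sigma_k^2$.
\end{assumption}

\begin{assumption}[Bounded Gradient]\label{A4}
$\E[\|g_k^s\|^2\mid S^s]\le G^2$ for all $s$ and $k\in S^s$.
\end{assumption}

\begin{assumption}[Bounded Objective Function]\label{A5}
With $c^*=\min_{|S|=C}\sum_{k\in S}p_{k,S}F_k^*$, we have $\E\,|\sum_{k\in S^s}p_{k,S^s}F_k^*-c^*|\le\kappa^2$ for all $s$.
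\end{assumption}

These are the five assumptions of \cite{che}, with the conditioning on the aggregation set written out. The proof there uses Assumption~\ref{A3} in this form when it gives the cross term $A_1$ mean zero, and Assumption~\ref{A4} in this form in its Lemma~3. Conditional unbiasedness holds, for instance, with full gradients, or when scoring and updating use independent mini-batches. It can fail when they share a mini-batch, and then so can the theorem (Appendix~\ref{app:example}).

\subsection{Definition}

\begin{definition}[Degree of Heterogeneity \cite{li}]
$\Gamma=F^*-\sum_{k=1}^Kp_kF_k^*\ge0$.
\end{definition}

\begin{definition}[Aggregation-Committee Gap \cite{che}]
For a communication time $t$, let $\E_t$ average over $S^t$ given the earlier rounds. The gap at $\w$ is the ratio of $\E_t[F_{S^t}(\w)]-c^*$ to $F(\w)-\sum_kp_kF_k^*$. Let $\pmin>0$ bound it from below everywhere, and let $\pmax\ge\pmin$ bound it from above at $\w^*$. That is, in every round and for every $\w$,
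\begin{equation}\label{eq:gap}
\E_t[F_{S^t}(\w)]-c^*\ge\pmin\,(F(\w)-F^*+\Gamma),\qquad
\E_t[F_{S^t}(\w^*)]-c^*\le\pmax\,\Gamma .
\end{equation}
\end{definition}

We use only \eqref{eq:gap}. If $\pmin$ and $\pmax$ are taken as extrema over the individual sets that can be selected, then \eqref{eq:gap} follows by averaging, so that reading is covered too.

\subsection{Convergence Result and Analysis}

\begin{theorem}[Convergence of CMFL]\label{thm}
Let Assumptions~\ref{A1}--\ref{A5} hold, and let $\eta_t=\frac1{\mu(t+\gamma)}$ with $\gamma=\frac{4L}\mu$. For every $T\ge1$,
\begin{equation}\label{eq:main}
\begin{split}
\E[F(\bw^T)]-F^*\le{}&\frac1{T+\gamma}\left[\frac{4L(32\tau^2G^2+\sum_{k=1}^Kp_k\sigma_k^2)+24L^2\kappa^2}{3\mu^2\pmin}+\frac{8L^2\Gamma}{\mu^2}+\frac{L\gamma\|\bw^1-\w^*\|^2}2\right]\\
&+\frac{8L\Gamma}{3\mu}\left(\frac{\pmax}{\pmin}-1\right).
\end{split}
\end{equation}
If $T$ is a communication time, then in fact
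\begin{equation}\label{eq:sharp}
\E[F(\bw^T)]-F^*\le\frac1{T+\gamma}\left[\frac{2L\tau G^2}{\mu^2\pmin}+\frac{L\gamma\|\bw^1-\w^*\|^2}2\right]+\frac{2L\Gamma}{\mu}\cdot\frac{\pmax-\pmin}{1+\pmin}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:main} is Theorem~1 of \cite{che}. Each term of \eqref{eq:sharp} is at most its counterpart in \eqref{eq:main}.

\textbf{The effect of local steps.} Bound \eqref{eq:sharp} is linear in $\tau$. No relation between $\tau$ and $\gamma$ is needed for either bound. The drift lemma of \cite{che}, in contrast, uses that the learning rate at most halves within a round, which is false in the first round if $\tau$ is much larger than $\gamma$.

\textbf{The role of the committee.} The proof uses neither Assumption~\ref{A5} nor the variances $\sigma_k^2$. The value $c^*$ cancels when the two inequalities in \eqref{eq:gap} are subtracted. The same proof therefore works with $\E_t\sum_{k\in S^t}p_{k,S^t}F_k^*$ in place of $c^*$, which turns the gap into the selection skew of \cite{cho}.

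\section{Conclusion}\label{sec:conclusion}

The convergence guarantee of CMFL follows from the elementary analysis of SGD on one client, a tangent plane and Jensen's inequality. A guarantee for committees that score and aggregate the same noisy gradients would need a further bias term or a further assumption on the noise.

\appendices

\section{Proof of Theorem 1}\label{app:proof}

\subsection{Definition and Lemma}

Dividing all losses by $\mu$ preserves the iterates, $\gamma$, $\pmin$ and $\pmax$, and divides both sides of \eqref{eq:main} and \eqref{eq:sharp} by $\mu$. So we may assume $\mu=1$ and, after a translation, $\w^*=0$. Write
\[
a=\pmin,\qquad D=(\pmax-\pmin)\Gamma\ge0,\qquad \Delta_t=\E\|\bw^t\|^2,\qquad u_t=\Delta_t-\frac{4D}{1+a}.
\]
All iterates have finite second moments by Assumption~\ref{A4}.

Fix a round, beginning at time $t$ and of length $\ell\le\tau$. Using fresh randomness, draw one client $k\in S^t$ with probability $p_{k,S^t}$. Its loss, gradients and path in this round are
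\[
f=F_k,\qquad g_i=g_k^{t+i},\qquad \y_0=\bw^t,\qquad \y_{i+1}=\y_i-\eta_{t+i}\,g_i\quad(0\le i<\ell).
\]
By \eqref{eq:process}, $\bw^{t+j}$ is the mean of $\y_j$ over this draw. Hence $\Delta_{t+j}\le\E\|\y_j\|^2$ for $0\le j\le\ell$, with equality at $j=0$.

\begin{lemma}[One Step of One Client]\label{lem}
For $0\le i<\ell$ and every $h\ge0$,
\[
\E\|\y_i-hg_i\|^2\le(1-h)\,\E\|\y_i\|^2-h\,(a\Delta_t-2D)+h\,(h+2i\eta_t)\,G^2 .
\]
\end{lemma}

\subsection{Proof of Lemma}

\begin{proof}
Strong convexity at $\y_i$, followed by the tangent plane at $\y_0$, gives
\[
\langle\nabla f(\y_i),\y_i\rangle-\tfrac12\|\y_i\|^2\ \ge\ f(\y_i)-f(0)\ \ge\ f(\y_0)-f(0)-\sum_{r<i}\eta_{t+r}\langle\nabla f(\y_0),g_r\rangle .
\]
The earlier rounds determine $\bw^t$, so we may put $\w=\bw^t$ in \eqref{eq:gap}. Subtracting the two inequalities there and using the strong convexity of $F$,
\[
\E[f(\y_0)-f(0)]\ \ge\ a\,\E[F(\bw^t)-F^*]-D\ \ge\ \tfrac a2\Delta_t-D .
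\]
By Assumptions~\ref{A3} and~\ref{A4}, $\E\|\nabla f(\y_0)\|^2\le\E\|g_0\|^2\le G^2$. So the sum over $r$ has expectation at most $i\eta_tG^2$, by Cauchy--Schwarz. The same two assumptions give
\[
\E\|\y_i-hg_i\|^2\le\E\|\y_i\|^2-2h\,\E\langle\nabla f(\y_i),\y_i\rangle+h^2G^2,
\]
and substituting the estimates above proves the lemma.
\end{proof}

\subsection{Proof of Theorem 1}

\begin{proof}
\emph{Two step sizes.} First take $i=0$ and $h=2/(1+a)$ in Lemma~\ref{lem}. The left side is nonnegative and the right side is $-u_t+h^2G^2$. Hence, at every communication time,
\begin{equation}\label{eq:apriori}
u_t\le\frac{4G^2}{(1+a)^2}.
\end{equation}
Next put $N=t+\gamma$, take the actual step $h=1/(N+i)$, and multiply by $N+i$:
\[
(N+i)\,\E\|\y_{i+1}\|^2\le(N+i-1)\,\E\|\y_i\|^2-a\Delta_t+2D+(2i+1)G^2/N .
\]
For $1\le j\le\ell$, the sum over $i<j$ telescopes to $(N+j-1)\Delta_{t+j}\le(N-1-aj)\Delta_t+2jD+j^2G^2/N$. Passing from $\Delta$ to $u$ subtracts $4jD$ from the right side, so
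\begin{equation}\label{eq:round}
(N+j-1)\,u_{t+j}\le(N-1-aj)\,u_t+j^2G^2/N .
\end{equation}

\emph{Induction.} Let $\psi=\gamma\Delta_1+4\tau G^2/a$. We claim that $u_t\le\psi/(t+\gamma)$ at every communication time. For $t=1$, add \eqref{eq:apriori} to $\gamma u_1\le\gamma\Delta_1$. Now assume the claim at $t$, and let $j=\ell$.

If $aj\le N-1$, then \eqref{eq:round} and $jG^2\le a\psi$ give
\begin{equation}\label{eq:case1}
u_{t+j}\le\frac{(N-1-aj)\psi+j^2G^2}{N(N+j-1)}\le\frac{(N-1)\,\psi}{N(N+j-1)}\le\frac\psi{N+j}.
\end{equation}
If $aj>N-1$, then $N+j\le(a+2)\tau$, so
\begin{equation}\label{eq:case2}
\frac{4G^2}{(1+a)^2}\le\frac{4G^2}{a(a+2)}\le\frac{4\tau G^2}{a(N+j)},
\end{equation}
and \eqref{eq:apriori} at time $t+j$ gives the claim.

By smoothness, $\E[F(\bw^T)]-F^*\le\frac L2\Delta_T=\frac L2u_T+\frac{2LD}{1+a}$. This proves \eqref{eq:sharp}, and with it \eqref{eq:main}, at every communication time.

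\emph{Virtual models.} Let $T=t+j$ with $0<j<\ell$. If $aj\le N-1$, then \eqref{eq:case1} applies unchanged. Otherwise \eqref{eq:apriori} and \eqref{eq:case2} give $u_t\le4\tau G^2/(a(T+\gamma))$. Letting $\|\w\|\to\infty$ in \eqref{eq:gap} shows that $a\le L$, so $N-1\ge\gamma\ge4a$. Therefore
\[
\E\|\y_j-\y_0\|^2\le\sum_{i<j}\frac{jG^2}{(N+i-1)(N+i)}=\frac{j^2G^2}{(N-1)(N+j-1)}\le\frac{\tau^2G^2}{2a(T+\gamma)} .
\]
Since $\|\y_j\|^2\le\frac43\|\y_0\|^2+4\|\y_j-\y_0\|^2$, we get $\frac L2\Delta_T\le\frac{4L\tau^2G^2}{a(T+\gamma)}+\frac{8LD}{3(1+a)}$, which implies \eqref{eq:main}.
\end{proof}

\section{Necessity of the Conventions}\label{app:example}

This appendix is not used in the proof. It shows that \eqref{eq:main} can fail if the gradients are unbiased only before selection.

Take $K=4$, $\tau=1$ and batch size one. Each round has one committee client and three training clients, of which Strategy~I accepts $m=2$. The loss of a sample $\xi\in\mathbb{R}\times\mathbb{R}^4$ is $\frac12\|\w-\xi\|^2$. Client $k$ holds the three samples $(z,\varepsilon\mathbf e_k)$ with $z=0,0,1$, where $\varepsilon>0$ and $\mathbf e_k$ is the $k$-th unit vector. Then
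\[
F_k(\w)=\tfrac19+\tfrac12\|\w-(\tfrac13,\varepsilon\mathbf e_k)\|^2,\qquad L=\mu=1,\qquad\kappa=0,\qquad\Gamma=\tfrac38\varepsilon^2 .
\]
The iterates stay in the convex hull of $\bw^1$ and the samples, so the gradients are bounded. For each pair of clients the gap is positive and continuous in $\w$, tends to $1$ at infinity, and by scaling has a range independent of $\varepsilon$. Thus the right side of \eqref{eq:main} tends to a limit of size $\mathcal{O}(\varepsilon^2)$ as $T\to\infty$.

Suppose that the same samples serve for scoring and updating. The squared distance between the gradients of training client $k$ and committee client $c$ is $(z_k-z_c)^2+2\varepsilon^2$. So the committee rejects a largest $z_k$ if $z_c=0$, and a smallest one if $z_c=1$. The rejected value has mean $\frac23\cdot\frac{19}{27}+\frac13\cdot\frac1{27}=\frac{13}{27}$, and the average of the two accepted values has mean $\frac12(1-\frac{13}{27})=\frac7{27}$. As $\sum_t\eta_t=\infty$, the first coordinate of $\E\bw^T$ tends to $\frac7{27}$, while that of $\w^*$ is $\frac13$. Hence
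\[
\liminf_{T\to\infty}\ \E[F(\bw^T)]-F^*\ge\tfrac12\left(\tfrac2{27}\right)^2,
\]
which contradicts \eqref{eq:main} for small $\varepsilon$.

The same losses show why the theorem concerns the process \eqref{eq:process}. Suppose instead that the global step uses only the gradient at the end of local training, with unrestricted local rates. With full batches and one local step of size $1-2^{-t}$ in round $t$, that gradient is $2^{-t}\nabla F_k(\bw^t)$. The first coordinate of $\bw^t-\w^*$ then keeps at least the fraction $1-\sum_s2^{-s}\eta_s\ge\frac45$ of its initial value. If that value is nonzero, \eqref{eq:main} again fails for small $\varepsilon$.

\end{document}
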